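# On the Iterated-Logarithm Complexity of Adaptive Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed discount factor, Policy Iteration solves a Markov Decision Process in a number of iterations bounded in terms of the numbers of states and actions alone. Khodadadian, Jhunjhunwala, Varma and Maguluri proposed an adaptive step size under which Natural Policy Gradient imitates Policy Iteration. They also proposed to terminate Natural Policy Gradient by returning the greedy policy of an iterate. We determine how closely this combination can match Policy Iteration. Earlier bounds on the termination time grow at least like $\log(1/\Delta)$, where $\Delta$ is the optimal advantage gap. We show that with $n$ nontrivial states and $m$ actions, the worst-case number of iterates without an optimal greedy policy is
$$(n(m-1)-1+o(1))\log^*(1/\Delta)\qquad(\Delta\to0),$$
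where $\log^*$ is the iterated logarithm. Already on three states, no explicit step size rule removes the dependence on $\Delta$, and every polynomially bounded rule needs $\log^*(1/\Delta)-O(1)$ iterations. We give a rule that attains this bound.

## 1 Introduction

Policy Iteration (PI) solves a Markov Decision Process (MDP) by repeatedly replacing a policy with its greedy policy. It converges geometrically. For a fixed discount factor it is also strongly polynomial: its iteration count is bounded by a polynomial in the numbers of states and actions, whatever the rewards and transition probabilities are [15, 4, 13].

Natural Policy Gradient (NPG) [7] replaces the greedy step by a multiplicative update, which approaches the PI update as the step size grows. Khodadadian et al. [8] used this to design an explicit adaptive step size that gives NPG the geometric rate of PI. In a separate result, they showed that with a constant step size the greedy policy of the iterate is optimal after $O(1/(\Delta(1-\gamma)^2))$ iterations. Here $\gamma$ is the discount factor and $\Delta$ is the smallest gap of a suboptimal action. They set this count beside the bound for PI, in which $\Delta$ does not appear. Together, the two results raise a question: *Can an adaptive step size free the termination time of NPG from $\Delta$, and if not, how much dependence must remain?*

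**Main Contributions:**

- We find the exact dependence for the adaptive rule of [8]. Let $\delta_1\ge\dots\ge\delta_N=\Delta$ be the gaps of the suboptimal actions. The number of iterates without an optimal greedy policy is at most a strongly polynomial term plus $\sum_i\log^*(\delta_i/\delta_{i+1})$ (Theorem 3.1). For every list of gaps in $(0,1/2]$, we construct an MDP on which this sum is necessary up to lower-order terms, while PI takes two iterations (Theorem 3.2).
- We show that no explicit rule makes NPG strongly polynomial, and that polynomially bounded rules need $\log^*(1/\Delta)-O(1)$ iterations (Theorem 3.3). A rule based on the squared Bellman residual attains this count (Theorem 3.4).
- We show that the rule of [8] can require a step size that is a tower of exponentials of height $|\mathcal S|-3$ before it terminates (Proposition 4.1). The steps of our rule have polynomially bounded logarithms until termination.

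### 1.1 Related Work

NPG with a constant step size has error $O(1/k)$ [1] and eventually converges geometrically [8, 11]. Geometric rates that do not involve $\Delta$ have been obtained with line search [3], with adaptive steps [8, 5], and with increasing schedules [14, 6, 12]. The best of these give an optimal greedy policy after $O\big(\frac1{1-\gamma}\log\frac1{(1-\gamma)\Delta}\big)$ iterations. We know of no earlier bound for NPG with a milder dependence on $\Delta$. The superlinear rates in [8, 14], and in [10] for a regularized variant, are local or need additional assumptions.

Strongly polynomial bounds are known for two relatives of NPG. Ju and Lan [6] prove one for Euclidean policy mirror descent, with steps normalized by the Bellman residual. Nanda and Chen [12] prove one for PI applied to averaged $Q$-functions. Our lower bounds show that such results do not extend to the softmax update with explicit steps. Softmax iterates have full support, so they are never optimal themselves; see [9] for the role of the mirror map. That fact says nothing about their greedy policies, which do become optimal in finite time.

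The closest lower bound is due to Johnson et al. [5]. It shows that the rate $\gamma^k$ is optimal during the first $|\mathcal S|/2$ iterations, and it applies to PI as well. The lower bounds in [8, 11, 2] concern constant step sizes. Our bounds separate adaptive NPG from PI, and they are unbounded on MDPs of a fixed size.

We borrow three ideas. Treating the gaps one scale at a time comes from the analysis of PI [15, 4, 13]. The contraction argument in Theorem 3.1 is that of [11, Theorem 2.12]. The first term of our rule (3.6) combines the step size of [5] with the normalization of [6].

Section 2 describes the algorithm. Section 3 proves the theorems, using lemmas whose proofs are in the appendices. Section 4 gives the example with large steps, and Section 5 concludes.

## 2 Natural Policy Gradient for MDPs

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, mean rewards in $[0,1]$, transition probabilities $\mathcal P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. A star refers to a policy that is optimal at every state.

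The *gap* of a pair is $g(s,a)=-A^\star(s,a)\in[0,H]$, and $a$ is *optimal* at $s$ if $g(s,a)=0$. As in [8], a state is a *dummy state* if all its actions are optimal. We list the positive gaps, with multiplicity, as
$$\delta_1\ge\delta_2\ge\dots\ge\delta_N=\Delta,$$
and assume $N\ge1$.

NPG starts from the uniform policy $\pi_0$ and, with step sizes $0<\eta_k<\infty$, sets
$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp(\eta_kQ^{\pi_k}(s,a))}{\sum_b\pi_k(b|s)\exp(\eta_kQ^{\pi_k}(s,b))}.\tag{2.1}$$
We write $T_k=\sum_{j<k}\eta_j$.

### 2.1 The Adaptive Step Size

The *greedy actions* of $\pi$ at $s$ form the set $\mathcal A_s^\pi=\arg\max_aQ^\pi(s,a)$. Let
$$\Delta^\pi(s)=\max_aQ^\pi(s,a)-\max_{a\notin\mathcal A_s^\pi}Q^\pi(s,a),$$
with $\Delta^\pi(s)=\infty$ if every action is greedy. Given parameters $L_k\ge0$, *adaptive NPG* [8, Algorithm 3] uses any step size satisfying
$$\eta_k\ge\bar\eta_k:=\max_{s,\ a\in\mathcal A_s^{\pi_k}}\frac{L_k+\log(|\mathcal A|/\pi_k(a|s))}{\Delta^{\pi_k}(s)}.\tag{2.2}$$
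The choices studied in [8] are $L_k=L$, $L_k=Lk$ and $L_k=Lp^k$.

To describe other rules, we use three observable quantities:
$$\Delta_k=\min_s\Delta^{\pi_k}(s),\qquad G_k=\max_{s,a}A^{\pi_k}(s,a),\qquad\mu_k=\min_{s,\ a\in\mathcal A_s^{\pi_k}}\pi_k(a|s).$$
The second is the Bellman residual.

### 2.2 Termination

Terminated NPG [8, Algorithm 2] returns a greedy policy of its last iterate. We call a policy *decisive* if all its greedy actions are optimal, so that termination succeeds. We call it *misleading* if at some state no greedy action is optimal, so that termination fails however ties are broken. A policy can be neither only if an optimal and a suboptimal action are exactly tied.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The iterated logarithm $\log^*x$ is the least $j\ge0$ with $\operatorname{tow}(j)\ge x$. Other logarithms are natural unless a base is shown.

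## 3 Theoretical Results

Our bounds are stated in terms of
$$\Sigma=\sum_{i=1}^{N-1}\log^*\frac{\delta_i}{\delta_{i+1}},\qquad\kappa_0=N\lceil2H\log(8H^2)\rceil.$$
The term $\kappa_0$ has the form of Scherrer's bound $O(|\mathcal S||\mathcal A|H\log H)$ for PI [13]. In the proofs we write
$$e_k=V^\star-V^{\pi_k},\qquad E_k=\|e_k\|_\infty,\qquad\ell_k(s)=\sum_a\pi_k(a|s)g(s,a).$$
The first lemma collects standard facts, and the second bounds the growth of an exponential recursion. Both are proved in Appendix A.

**Lemma 3.1.** For any step sizes and all $k,s,a$:

- (a) $g(s,a)\le V^\star(s)-Q^{\pi_k}(s,a)\le g(s,a)+\gamma E_k$.
- (b) $\ell_k(s)\le e_k(s)$ and $E_k\le H\|\ell_k\|_\infty$.
- (c) $A^{\pi_k}(s,a)\le E_k-g(s,a)$ and $E_k/H\le G_k\le E_k$.
- (d) Every greedy action of $\pi_k$ has gap at most $\gamma E_k$. Hence $\pi_k$ is decisive if $E_k\le\Delta$.
- (e) $\pi_{k+1}(a|s)\le\pi_k(a|s)\exp(\eta_kA^{\pi_k}(s,a))$.
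- (f) $V^{\pi_{k+1}}(s)\ge\sum_b\pi_{k+1}(b|s)Q^{\pi_k}(s,b)\ge V^{\pi_k}(s)$. Hence $E_k$ is nonincreasing.

**Lemma 3.2.** Let $B\ge1$, and let $x_0,\dots,x_t\ge0$ satisfy $x_{j+1}\le2^{B(x_j+1)}$. Then $\log^*x_t\le t+\log^*(4B(x_0+1))$.

### 3.1 Adaptive step size Natural Policy Gradient

**Theorem 3.1.** Consider any run of adaptive NPG. Put $\beta_k=e^{-L_k}/|\mathcal A|$ and $\kappa=\kappa_0+\Sigma$.

1. For all $k$, $E_{k+1}\le(\gamma+(1-\gamma)\beta_k)E_k$.
2. At most $\kappa$ iterates are misleading.
3. Suppose that no iterate has both an optimal and a suboptimal greedy action at the same state. Then for all $K\ge\kappa$, the policy $\pi_K$ is decisive and
$$E_K\le\frac\Delta4\prod_{k=\kappa}^{K-1}\beta_k.$$
Without the assumption on ties, this conclusion holds almost surely if each $\eta_k$, given the past, has a distribution without atoms. An example is the uniform distribution on $[\bar\eta_k,2\bar\eta_k]$.

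Part 1 shows that the error floor in [8, Theorem 3.2] for constant $L_k$ is absent. With $L_k=Lp^k$, part 3 gives convergence of order $p$ from the uniform policy, without the Lipschitz and proximity conditions of [8, Theorem 3.3].

The iterated logarithm arises as follows. Suppose the error lies well between two consecutive gaps. Actions with the smaller gaps then look almost tied, so (2.2) forces a step of order at least $1/E_k$. Such a step multiplies the probabilities of the other actions by $\exp(-\Omega(\delta_i/E_k))$. To make this precise, define the *windows*
$$W_i=\Big(2H\delta_{i+1},\ \frac{\delta_i}{4H}\Big],\qquad1\le i<N,$$
some of which may be empty. We say that iteration $k$ *lies in* $W_i$ if $E_k\in W_i$, and we call it *sharp* if $\Delta_k\le E_k$.

**Lemma 3.3.** Suppose a run of NPG satisfies $E_{k+1}\le(1-\frac1{2H})E_k$ for all $k$. Then at most $\kappa_0$ iterations have $E_k>\Delta/(4H)$ and lie in no window. Moreover, if $k$ and $k+1$ both lie in $W_i$, then
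$$E_{k+1}\le2HE_k\exp(-\eta_k\delta_i/2).\tag{3.1}$$

**Lemma 3.4.** Under either hypothesis of part 3, every iteration lying in $W_i$, except possibly the first, is sharp. For random step sizes this holds almost surely.

These lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* Suppose $b$ is greedy at $s$ and $a$ is not. By (2.1) and (2.2),
$$\pi_{k+1}(a|s)\le\frac{\pi_k(a|s)}{\pi_k(b|s)}e^{-\eta_k\Delta^{\pi_k}(s)}\le\beta_k\pi_k(a|s).\tag{3.2}$$
Let $M=\max_aQ^{\pi_k}(s,a)$. Multiply (3.2) by $M-Q^{\pi_k}(s,a)$, sum over the non-greedy actions, and apply Lemma 3.1(f). This gives
$$V^{\pi_{k+1}}(s)\ge(1-\beta_k)M+\beta_kV^{\pi_k}(s).$$
Since $M\ge V^\star(s)-\gamma E_k$, part 1 follows. As $\beta_k\le1/2$, Lemma 3.3 applies.

Next we count the sharp iterations in a nonempty window $W_i$. Put $y_k=\delta_i/(2E_k)$, so that $2H\le y_k<\delta_i/\delta_{i+1}$ in the window. At a sharp iteration, (2.2) gives $\eta_k\ge(\log2)/E_k$. If $k$ is sharp and both $k$ and $k+1$ lie in $W_i$, then (3.1) yields
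$$y_{k+1}\ge\frac{y_k}{2H}\,2^{y_k}\ge2^{y_k}.$$
The sequence $y_k$ is nondecreasing, so the $t$-th sharp iteration in $W_i$ has $y_k\ge\operatorname{tow}(t)$. Hence $W_i$ contains at most $\log^*(\delta_i/\delta_{i+1})-1$ sharp iterations.

Suppose $\pi_k$ is misleading. Then $E_k>\Delta$ by Lemma 3.1(d). Also, at some state $s$ an optimal action $a$ is not greedy, so
$$\Delta_k\le V^\star(s)-Q^{\pi_k}(s,a)\le\gamma E_k.$$
Thus $k$ is sharp. The count above and Lemma 3.3 prove part 2.

For part 3, Lemma 3.4 shows that at most $\log^*(\delta_i/\delta_{i+1})$ iterations lie in $W_i$. By Lemma 3.3, $E_\kappa\le\Delta/(4H)$. All iterates from $\kappa$ on are therefore decisive, and (3.2) gives $\ell_{k+1}\le\beta_k\ell_k$ for $k\ge\kappa$. Lemma 3.1(b) now gives $E_K\le HE_\kappa\prod_{k=\kappa}^{K-1}\beta_k$. ∎

### 3.2 A matching lower bound

The term $\Sigma$ is necessary for every rule that satisfies, for some constant $C\ge2$,
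$$\eta_k\le C^{k+1}\,\frac{\log(2/\mu_k)}{\min\{\Delta_k,G_k\}}.\tag{3.3}$$
This condition covers adaptive NPG with $\eta_k\le2\bar\eta_k$, for all three choices of $L_k$ in [8]. Since $G_k\le H$, it also covers constant and geometric schedules, and the smallest step allowed in [5] with its geometric tolerances.

**Theorem 3.2.** Let $\gamma\in(0,1)$, $N=n(m-1)\ge2$, and $\frac12\ge\delta_1\ge\dots\ge\delta_N>0$. There is an MDP with $n$ non-dummy states, one dummy state, $m$ actions and exactly these gaps, with the following properties.

1. PI, started from the uniform policy, reaches an optimal policy in at most two iterations.
2. In every run of NPG satisfying (3.3), $\pi_k$ is misleading for all
$$k<\Sigma-N\big(3+\log^*(\Sigma+nmCH/\gamma)\big).$$

Theorems 3.1 and 3.2 determine the worst case, including its leading constant.

**Corollary 3.1.** Fix $\gamma$, integers $n,m$ with $n(m-1)\ge2$, and parameters $0\le L_k\le Lp^k$. Let $\tau(\Delta)$ be the largest number of misleading iterates of NPG with $\eta_k=\bar\eta_k$, over all MDPs with $n$ non-dummy states, $m$ actions and smallest positive gap $\Delta$. As $\Delta\to0$,
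$$\tau(\Delta)=(n(m-1)-1)\log^*\frac1\Delta+O\Big(\log^*\log^*\frac1\Delta\Big).$$

A rule satisfying (3.3) takes a large step whenever it sees a small gap. The construction must therefore hide every small gap behind the error that the larger gaps still cause.

**The construction.** There are $n$ ordinary states and an absorbing state $\bot$ with zero rewards. At each ordinary state, give one action the label $g=0$. Assign the labels $g=\delta_1,\dots,\delta_N$ to the remaining pairs in any order, and call the pair that receives $\delta_N$ the *decoy*. Set
$$c(s,a)=\begin{cases}0&\text{for the decoy},\\1/4&\text{if }g(s,a)=0,\\1/2&\text{otherwise.}\end{cases}$$
The pair $(s,a)$ pays $1-\gamma c(s,a)-g(s,a)\in[0,1]$. With probability $c(s,a)$ it leads to a uniformly random ordinary state, and otherwise it leads to $\bot$.

The function equal to $1$ on ordinary states and $0$ on $\bot$ solves the Bellman optimality equation. Hence the labels are the gaps. For a run of NPG, define
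$$h_k=\frac\gamma{4n}\sum_{s\ne\bot}e_k(s),\qquad Y_k=\sum_{j<k}\eta_jh_j,\qquad K=\inf\{k:h_k<2\Delta\}.$$

**Lemma 3.5.** On this MDP, PI from the uniform policy takes at most two iterations. For NPG with any step sizes,
$$h_k\ge\frac{\gamma\delta_i}{4nm}\exp(-\delta_iT_k-2Y_k)\qquad\text{for all }k\ge0\text{ and }i<N.\tag{3.4}$$
For $k<K$, the policy $\pi_k$ is misleading, $\mu_k\ge1/m$, and $\min\{\Delta_k,G_k\}\ge h_k/(2H)$.

The proof is in Appendix C.

*Proof of Theorem 3.2.* By Lemma 3.5 it suffices to bound $K$ from below, and we may assume $K<\Sigma$. Put $Y=Y_K$ and $D=(8nm/\gamma)e^{3Y}$, and fix $i<N$.

For $k<K$ we have $\eta_kh_k\le Y\le e^Y$, so (3.4) gives $\delta_i\eta_k\le\frac D2e^{\delta_iT_k}$. Therefore
$$\delta_iT_{k+1}\le De^{\delta_iT_k}.\tag{3.5}$$
At $k=K$, the inequality $h_K<2\Delta$ and (3.4) give $\delta_i/\Delta<De^{\delta_iT_K}$. For the rest of this proof, redefine $T_{K+1}=\max\{T_K,1/\Delta\}$. Then (3.5) holds for all $k\le K$ and all $i<N$.

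For $1\le i\le N$, let $k_i$ be the first $k$ with $T_k\ge1/\delta_i$. Then $1\le k_1\le\dots\le k_N\le K+1$. Between times $k_i-1$ and $k_{i+1}$, the quantity $\delta_iT_k$ grows from below $1$ to at least $\delta_i/\delta_{i+1}$. With $B=\log_2D\ge2$, we have $De^x\le2^{B(x+1)}$ for $x\ge0$. Lemma 3.2 gives
$$\log^*\frac{\delta_i}{\delta_{i+1}}\le k_{i+1}-k_i+1+\log^*(8B).$$
Summing over $i$ yields $\Sigma\le K+N(1+\log^*(8B))$.

It remains to bound $B$. Put $w=\Sigma+nmCH/\gamma$, so that $w\ge16$. By (3.3) and Lemma 3.5,
$$Y\le2H\log(2m)\sum_{k<K}C^{k+1}\le4HmC^K\le2w^{w+1}.$$
Hence $B\le\log_2(4w)+5Y\le11w^{w+1}$, and $8B\le w^{w+3}\le2^{2^w}$. Thus $\log^*(8B)\le2+\log^*w$, as required. ∎

*Proof of Corollary 3.1.* Every MDP in the class has $N\le n(m-1)$ and $\Sigma\le(N-1)\log^*(H/\Delta)$. For small $\Delta$, $\log^*(H/\Delta)\le\log^*(1/\Delta)+1$, so Theorem 3.1 gives the upper bound.

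For the lower bound, apply Theorem 3.2 with $\delta_i=\frac12(2\Delta)^{(i-1)/(N-1)}$. Every ratio of consecutive gaps equals $R=(2\Delta)^{-1/(N-1)}$. For small $\Delta$ we have $R\le1/\Delta\le2^R$, so $\log^*R$ is within $1$ of $\log^*(1/\Delta)$. ∎

### 3.3 Lower bounds for other step size rules

One might hope that a more aggressive rule removes $\Delta$ altogether. Let $\chi_k$ be the largest of $2^{k+1}$ and all the numbers
$$\frac1{\pi_j(a|s)},\qquad\frac1{\Delta_j},\qquad\frac1{G_j}\qquad(j\le k,\ s\in\mathcal S,\ a\in\mathcal A).$$
Call a rule *explicit* if $\eta_k\le F(\chi_k)$ for some nondecreasing function $F$, which may depend on $|\mathcal S|$, $|\mathcal A|$ and $\gamma$. Call it *polynomially bounded* if one can take $F(x)=x^d$. Every rule satisfying (3.3) is polynomially bounded.

Explicitness is a weak requirement. Suppose $\eta_k$ is a function of the arrays $(\pi_j,Q^{\pi_j})_{j\le k}$ that is continuous as long as the policies stay positive and the greedy sets do not change. Then the rule is explicit, because the arrays with entries in $[0,H]$ and $\chi_k\le x$ form finitely many compact sets with fixed greedy sets.

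**Theorem 3.3.** Fix $\gamma\in(0,1)$. Let $\mathcal M_\Delta$ be the three-state, two-action MDP of Theorem 3.2 with gaps $1/2$ and $\Delta$.

1. For every explicit rule and every $t$, the iterates $\pi_0,\dots,\pi_t$ on $\mathcal M_\Delta$ are all misleading when $\Delta$ is small enough.
2. If $\eta_k\le\chi_k^d$ with $d\ge1$, then $\pi_k$ is misleading for all $k<\log^*(1/\Delta)-1-\log^*(512dH/\gamma)$.

In particular, no explicit rule makes terminated NPG strongly polynomial, at any discount factor.

*Proof.* All values in $\mathcal M_\Delta$ lie in $[0,1]$. Thus $\pi_k(a|s)\ge\frac12e^{-T_k}$, $h_k\le\frac14$ and $Y_k\le T_k/4$. By (3.4), $h_k\ge\frac\gamma{32}e^{-T_k}$.

Put $x_k=T_k+k+\log(64H/\gamma)$. For $k<K$, Lemma 3.5 gives $\chi_k\le e^{x_k}$, and hence
$$x_{k+1}\le x_k+1+F(e^{x_k}).$$
If $K$ is finite, then $2\Delta>h_K\ge2e^{-x_K}$, so $e^{x_K}>1/\Delta$. Neither $x_0$ nor the recursion depends on $\Delta$. Therefore $K\to\infty$ as $\Delta\to0$, which proves part 1.

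For $F(x)=x^d$, the recursion gives $x_{k+1}\le2e^{dx_k}\le2^{2d(x_k+1)}$. If $K$ is finite, apply Lemma 3.2 with $B=2d$ to the sequence $x_0,\dots,x_K,1/\Delta$. Since $x_0+1\le64H/\gamma$, we obtain $\log^*(1/\Delta)\le K+1+\log^*(512dH/\gamma)$. ∎

Some restriction on the rule is needed. A rule that is told $\Delta$ can take $\eta_k=\max\{\bar\eta_k,\frac2\Delta\log\frac H\Delta\}$, and by (3.1) it then spends at most one iteration in each window. However, if the MDP is allowed to grow, no deterministic rule based on the observed $Q$-functions keeps up with PI.

**Proposition 3.1.** Let $\eta_k$ be an arbitrary positive function of $\gamma$ and $(\pi_j,Q^{\pi_j})_{j\le k}$. For every $\gamma$ and $n\ge1$, there is an MDP with $n+2$ states and $n+1$ actions on which PI takes at most two iterations, while $\pi_0,\dots,\pi_{n-1}$ are misleading.

The proof, in Appendix C, builds two MDPs that produce the same observations.

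### 3.4 A step size that attains the lower bound

By Corollary 3.1, the rule of [8] can pay one iterated logarithm for each gap. The following rule pays one in total:
$$\eta_k=\frac{2H\log(1/\mu_k)}{G_k}+\frac2{G_k^2}.\tag{3.6}$$

**Theorem 3.4.** Under (3.6), $\pi_k$ is decisive for all $k\ge\kappa_0+N+\log^*(1/\Delta)$. Moreover, if $\pi_k$ is not decisive, then $\eta_k\le(5|\mathcal A|H^4/\Delta^2)^{k+1}$.

The rule (3.6) is polynomially bounded. It needs neither knowledge of $\Delta$ nor an assumption on ties. By Theorem 3.3, its dependence on $\Delta$ is optimal among polynomially bounded rules, up to an additive constant.

*Proof.* Fix $s$, and put $d(a)=\max_bQ^{\pi_k}(s,b)-Q^{\pi_k}(s,a)$. Then $\pi_{k+1}(a|s)=\pi_k(a|s)e^{-\eta_kd(a)}/Z$ with $Z\ge\mu_k$. The Kullback–Leibler divergence of $\pi_{k+1}(\cdot|s)$ from $\pi_k(\cdot|s)$ is nonnegative, so
$$\sum_a\pi_{k+1}(a|s)d(a)\le\frac{\log(1/\mu_k)}{\eta_k}\le\frac{G_k}{2H}\le\frac{E_k}{2H}.$$
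By Lemma 3.1(a) and (f), $E_{k+1}\le\gamma E_k+\frac{E_k}{2H}=(1-\frac1{2H})E_k$. Thus Lemma 3.3 applies.

Put $z_k=1/E_k$. In any window, $4\le z_k<1/\Delta$. If $k$ and $k+1$ lie in the same window $W_i$, then $\eta_k\delta_i/2\ge\delta_i/E_k^2\ge4Hz_k$. By (3.1),
$$z_{k+1}\ge\frac{z_k}{2H}e^{4Hz_k}\ge2^{z_k}.$$
The sequence $z_k$ is nondecreasing and its definition does not involve $i$. So there are at most $\log^*(1/\Delta)$ such $k$ in all windows together. Each window contains at most one further iteration. Lemmas 3.3 and 3.1(d) give the first claim.

If $\pi_k$ is not decisive, then $G_j\ge E_j/H\ge\Delta/H$ for all $j\le k$. Also $\log(1/\mu_j)\le\log|\mathcal A|+HT_j$, because $Q$-values lie in $[0,H]$. Substituting in (3.6) and using $\Delta\le H$ gives
$$1+T_{j+1}\le\frac{5|\mathcal A|H^4}{\Delta^2}(1+T_j).$$
The second claim follows by induction. ∎

## 4 An Example with Very Large Adaptive Steps

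Johnson et al. [5] observed that the step (2.2) can be made arbitrarily large by choosing an MDP in which two actions are nearly tied. The next example shows that the algorithm can create such near ties itself, on an MDP with a short description.

**Proposition 4.1.** For every $n\ge2$ there is a deterministic MDP with $n+1$ states, three actions, $\gamma=1/2$ and rewards of $O(n)$ bits, with the following property. In every run of adaptive NPG and for all $k\le n-2$, the policy $\pi_k$ is misleading and $\eta_k\ge\operatorname{tow}(k)$.

*Proof.* The states are $1,\dots,n$ and an absorbing state $\bot$ with zero rewards. The actions are *go*, *stop* and *detour*. Put $\epsilon_j=8^{1-j}$. At state $1$ all actions lead to $\bot$; *go* pays $1$ and the others pay $0$. At a state $j\ge2$ the data are as follows.

| action | reward | next state | $1-Q^{\pi_k}(j,\cdot)$ |
|---|---|---|---|
| *go* | $1/2$ | $j-1$ | $e_k(j-1)/2$ |
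| *stop* | $1-\epsilon_j$ | $\bot$ | $\epsilon_j$ |
| *detour* | $1/2-\epsilon_j$ | $1$ | $\epsilon_j+e_k(1)/2$ |

At every state $j\ge1$ we have $V^\star(j)=1$, the action *go* is optimal, and the other two actions have gap $\epsilon_j$. Also $e_k(1)=2/(2+e^{T_k})>0$.

We claim that $\pi_k(\textit{stop}\,|j)\ge1/3$ for $k\le j-1$. This is clear for $j=1$. Suppose it holds for $j-1$. For $k\le j-2$, Lemma 3.1(b) gives $e_k(j-1)/2\ge\epsilon_{j-1}/6>\epsilon_j$, so *stop* is the only greedy action at $j$. It therefore has the largest probability at $j$ up to time $j-1$, which proves the claim.

In particular, for $k\le n-2$ the only greedy action at state $n$ is *stop*, so $\pi_k$ is misleading. Comparing *stop* with *detour* gives $\Delta^{\pi_k}(n)\le e_k(1)/2<e^{-T_k}$. By (2.2), $\eta_k\ge e^{T_k}\log3$. Hence $\eta_0\ge1$, and $\eta_k\ge2^{\eta_{k-1}}$ for $1\le k\le n-2$. ∎

With eight states, adaptive NPG therefore takes a step of size at least $2^{65536}$ before its greedy policy is optimal. On the same family, Theorem 3.4 bounds the steps of (3.6) by $2^{O(n^2)}$ until termination.

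## 5 Conclusion and Future work

Adaptive step sizes bring the termination time of NPG within an iterated logarithm of a strongly polynomial bound, and no explicit rule removes the dependence on $\Delta$. The worst-case coefficient of $\log^*(1/\Delta)$ is $n(m-1)-1$ for the rule of [8], and it is $1$ for the best polynomially bounded rule. Since $\log^*$ grows so slowly, the lower bounds limit what can be proved more than what can be computed. The growth of the steps in Section 4, in contrast, appears on very small MDPs.

We have not shown that the term $\kappa_0$ is tight. We also do not know whether part 3 of Theorem 3.1 holds for $\eta_k=\bar\eta_k$ without the assumption on ties. Finally, other mirror maps with full-support iterates should have their own counterparts of $\log^*$, which remain to be identified.

# Appendices

## A Useful Lemmas

*Proof of Lemma 3.1.* The Bellman equations give
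$$V^\star(s)-Q^{\pi_k}(s,a)=g(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)e_k(s').\tag{A.1}$$
Since $0\le e_k\le E_k$, this proves (a). Averaging (a) over $\pi_k(\cdot|s)$ gives $\ell_k(s)\le e_k(s)\le\ell_k(s)+\gamma E_k$, which proves (b).

By (a),
$$e_k(s)-g(s,a)-\gamma E_k\le A^{\pi_k}(s,a)\le e_k(s)-g(s,a).$$
The right inequality gives the upper bounds in (c). The left one, applied to an optimal action at a state with $e_k(s)=E_k$, gives $G_k\ge E_k/H$. For (d), a greedy action has a $Q^{\pi_k}$-value at least that of an optimal action, so (a) bounds its gap by $\gamma E_k$.

By Jensen's inequality, the denominator in (2.1) is at least $\exp(\eta_kV^{\pi_k}(s))$. This gives (e), as in [8].

For (f), regard $\sum_b\pi_{k+1}(b|s)Q^{\pi_k}(s,b)$ as a function of the step size. It equals $V^{\pi_k}(s)$ at zero and its derivative is a variance, which gives the second inequality. Thus the Bellman operator of $\pi_{k+1}$ does not decrease $V^{\pi_k}$. Iterating this monotone operator gives the first inequality. ∎

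*Proof of Lemma 3.2.* Put $u_j=4B(x_j+1)$, so that $u_j\ge4B\ge4$. Since $2u\le2^{3u/4}$ for $u\ge4$,
$$u_{j+1}\le8B\,2^{u_j/4}\le2u_j\,2^{u_j/4}\le2^{u_j}.$$
Hence $\log^*x_t\le\log^*u_t\le t+\log^*u_0$. ∎

## B Details of the proof of Theorem 3.1

*Proof of Lemma 3.3.* Suppose $E_k>\Delta/(4H)$ and $k$ lies in no window. Let $i$ be the least index with $E_k>\delta_i/(4H)$. If $i=1$, then $E_k\le H\delta_1$ by Lemma 3.1(b). If $i>1$, then $E_k\le2H\delta_i$, because $E_k\notin W_{i-1}$. In both cases
$$E_k\in\big(\delta_i/(4H),\ 2H\delta_i\big].$$
The endpoints of this interval have ratio $8H^2$, and each iteration multiplies the error by at most $e^{-1/(2H)}$. So each of these $N$ intervals contains $E_k$ for at most $\lceil2H\log(8H^2)\rceil$ values of $k$.

Now suppose $k$ and $k+1$ lie in $W_i$. Every gap is either at most $\delta_{i+1}$ or at least $\delta_i$. In the second case, Lemma 3.1(c) gives $A^{\pi_k}(s,a)\le E_k-\delta_i\le-\delta_i/2$. By Lemma 3.1(e),
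$$\ell_{k+1}(s)\le\delta_{i+1}+e^{-\eta_k\delta_i/2}\ell_k(s).$$
Lemma 3.1(b) then gives $E_{k+1}\le H\delta_{i+1}+HE_ke^{-\eta_k\delta_i/2}$. Since $H\delta_{i+1}<E_{k+1}/2$, inequality (3.1) follows. ∎

*Proof of Lemma 3.4.* Let $\mathcal B_s=\{a:g(s,a)\le\delta_{i+1}\}$. These sets contain all optimal actions, and at least one of them contains a suboptimal action. Let $k$ lie in $W_i$. If some $a\in\mathcal B_s$ is not greedy, then
$$\Delta_k\le V^\star(s)-Q^{\pi_k}(s,a)\le\delta_{i+1}+\gamma E_k\le E_k,$$
so $k$ is sharp. Under the assumption on ties such an action always exists, and we are done.

For random steps, call a policy $\pi$ *flat* if $Q^\pi(s,\cdot)$ is constant on $\mathcal B_s$ for every $s$. We have just shown that an iteration in $W_i$ is sharp unless its policy is flat. The iterations in $W_i$ are consecutive. It therefore suffices to show that when $k$ lies in $W_i$, only countably many step sizes make $\pi_{k+1}$ flat.

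Let $\pi^\eta$ be the update of $\pi_k$ with step $\eta$. Each difference $Q^{\pi^\eta}(s,a)-Q^{\pi^\eta}(s,b)$ is real analytic in $\eta$. If $\pi^\eta$ is flat for uncountably many $\eta$, then it is flat for all $\eta$, and so is its limit $\tilde\pi$ as $\eta\to\infty$.

The policy $\tilde\pi$ uses only greedy actions of $\pi_k$. These have gap at most $\gamma E_k<\delta_i$, so they belong to the sets $\mathcal B_s$. Flatness then gives $A^{\tilde\pi}(s,a)=0$ for all $a\in\mathcal B_s$, and in particular for all optimal actions. Thus $V^{\tilde\pi}$ solves the Bellman equation of an optimal policy, and $V^{\tilde\pi}=V^\star$. It follows that every action in every $\mathcal B_s$ has gap zero, a contradiction. ∎

## C Details of the lower bounds

*Proof of Lemma 3.5.* By (A.1), at every ordinary state
$$1-Q^{\pi_k}(s,a)=\begin{cases}\Delta&\text{for the decoy},\\h_k&\text{for the optimal action},\\g(s,a)+2h_k&\text{otherwise.}\end{cases}\tag{C.1}$$
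The same formula holds for any policy, with $h$ defined from its error.

One iteration of PI therefore gives a policy supported on the optimal actions and the decoy. The maximal error $E$ of that policy satisfies $E\le\max\{\Delta,h\}$ and $h\le\gamma E/4$. Hence $h<\Delta$, and the second iteration of PI gives an optimal policy.

For NPG, $\pi_k(a|s)$ is proportional to the weight
$$\exp\Big(-\sum_{j<k}\eta_j\big(1-Q^{\pi_j}(s,a)\big)\Big),$$
and every weight is at most $1$. So for $i<N$, the pair labelled $\delta_i$ has probability at least $\frac1m\exp(-\delta_iT_k-2Y_k)$. Together with $e_k\ge\ell_k$, this proves (3.4).

Let $k<K$, so that $h_j\ge2\Delta$ for all $j\le k$. By (C.1), at each of these times the decoy is the only greedy action at its state, with margin at least $h_j/2$. At every other ordinary state the optimal action is the only greedy action, with margin at least $h_j$. Thus $\pi_k$ is misleading. Since $\Delta^{\pi_k}(\bot)=\infty$, we also have $\Delta_k\ge h_k/2$.

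The greedy actions have not changed since time $0$, so they have the largest weights. The policy at $\bot$ stays uniform. Hence $\mu_k\ge1/m$. Finally, $G_k\ge E_k/H\ge h_k/H$. ∎

*Proof of Proposition 3.1.* The states are $1,\dots,n$, a state $z$, and an absorbing state $\bot$ with zero rewards. At state $j$, all $n+1$ actions lead to $\bot$. Exactly $j$ of them pay $0$, and the others pay $1$. With $w_j=j/(n+1-j)$,
$$e_k(j)=\frac{w_j}{w_j+e^{T_k}}.$$

The state $z$ depends on parameters $\varepsilon\ge0$ and $q\in\mathbb R^n$. One action $a^\circ$ pays $\frac34+\varepsilon-\gamma\sum_jq_j$. It leads to state $j$ with probability $q_j$, and otherwise to $\bot$. All other actions pay $\frac34$ and lead to $\bot$. Then
$$Q^{\pi_k}(z,a^\circ)=\tfrac34+\varepsilon-\gamma\sum_jq_je_k(j),\tag{C.2}$$
and every other $Q$-value equals its reward.

Run the rule on the MDP with $\varepsilon=0$ and $q_j=1/(2n)$. This produces $T_0<\dots<T_{n-1}$, and (C.2) is below $\frac34$ at each of these times. Up to positive column factors, the matrix $(e_k(j))_{0\le k<n,\,1\le j\le n}$ is a Cauchy matrix with distinct nodes, so it is invertible. Choose $v\in\mathbb R^n$ with $\sum_jv_je_k(j)=1$ for all $k<n$.

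Now take $\varepsilon>0$ and $q_j=1/(2n)+\varepsilon v_j/\gamma$. For small $\varepsilon$ this is a valid MDP, and (C.2) has the same values as before at $T_0,\dots,T_{n-1}$. By induction, the rule sees the same policies and $Q$-functions and takes the same steps for all $k<n$. So $a^\circ$ is not greedy at any of these times, although it is now the only optimal action at $z$. PI is optimal at the states $1,\dots,n$ after one iteration, and at $z$ after two. ∎
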